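# Natural-Gradient Training of a Softmax Network Converges to the Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that neural networks reshape their geometry as the Ricci flow does. We prove this for an explicit training procedure. A softmax network encodes the points of a closed manifold and is trained by natural gradient on a minimax reconstruction loss, which contains no curvature. As the resolution increases, the rescaled Fisher metric of the network converges to the Ricci flow, up to diffeomorphisms. This holds in every dimension, for every smooth initial metric, and on every compact time interval on which the Ricci flow is smooth. The rescaled loss converges to minus Perelman's $\lambda$-functional.

**Keywords:** Ricci flow, Neural network, Natural gradient, Information geometry, Mean curvature flow

## 1 Introduction

Training deforms the geometry that a neural network assigns to its data. The Ricci flow deforms a Riemannian metric by its curvature. Chen et al. (2021) proposed that the two processes are consistent, having observed that a metric attached to a network settles to a nearly Euclidean one under a natural-gradient rule. Having similar limits is much weaker than having the same dynamics, so we ask whether the metric of a network can actually solve the Ricci flow during training.

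Chen et al. work on weight space with a separable convex potential. The Hessian of such a potential is diagonal and flat, so the Ricci flow does not move it. We keep their information-geometric viewpoint, but use the Fisher metric that the network induces on its input manifold.

Baptista et al. (2024) and Hehl et al. (2025) have found experimental agreement between feature geometry and discrete Ricci flows. Chen et al. (2023) have inserted the Ricci flow into a training algorithm. Halverson and Ruehle (2023) have formally obtained Perelman's flow from an infinitely wide network whose output is the metric and whose loss is Perelman's functional itself.

On the geometric side, Gigli and Mantegazza (2014) have built from the heat kernel a family of metrics that is tangent to the Ricci flow at time zero. Chow and Koirala (2026) and Cho and Jang (2026) have studied Fisher metrics of heat kernels. In Kähler geometry, Fine (2010) and Berman (2013) have obtained the Calabi and Kähler–Ricci flows as limits of dynamics on projective embeddings. We know of no earlier proof that gradient training on a curvature-free loss produces the Ricci flow of a general metric.

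The results of this paper are the following.

1. We consider a network with resolution $\varepsilon$ and $\lceil\varepsilon^{-n-\kappa}\rceil$ output units on an $n$-manifold, for any $\kappa>0$. After training for time $2t/\varepsilon^2$, its Fisher metric $G$ and loss $L$ satisfy
$$\varepsilon^2G=\hat g(t)+O(\varepsilon^2),\qquad L=\tfrac n2\log(2\pi e)-\tfrac{\varepsilon^2}2\lambda(\hat g(t))+O(\varepsilon^4),$$
where $\hat g$ is the Ricci flow and the first identity holds up to a diffeomorphism (Theorem 9).
2. We prove that small perturbations of the network grow at rate at most $O(\varepsilon^2)$, at all frequencies. The inequality behind this is Theorem 8.
3. We transfer the result to networks with finitely many weights (Theorem 10). In particular, training flattens nearly Euclidean metrics on tori (Corollary 11).

The loss is a minimax form of the InfoMax principle (Linsker, 1988). Its leading term is classical (Clarke and Barron, 1994; Brunel and Nadal, 1998), and principal eigenvalues also occur in second-order minimax estimation (Bickel, 1981). The strategy of combining a high-order approximate solution with a linear stability estimate comes from Strang (1964) and de Mottoni and Schatzman (1995).

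Throughout, $M$ is a closed connected manifold of dimension $n\ge2$ with a smooth metric $g_0$. All $C^k$ norms refer to $g_0$. Constants $c,C>0$ are independent of $\varepsilon$.

## 2 Ricci Flow

Let $\hat g(t)$, $0\le t\le T$, be a smooth solution of $\partial_t\hat g=-2\operatorname{Ric}(\hat g)$ with $\hat g(0)=g_0$ (Hamilton, 1982).

### 2.1 Perelman's Formulation

Let $R$ denote scalar curvature. Following Perelman (2002), let $\lambda(g)$ be the lowest eigenvalue of $-4\Delta+R$, and let $e^{-f_g/2}$ be its positive normalized eigenfunction. Thus $f=f_g$ solves
$$R+2\Delta f-|\nabla f|^2=\lambda(g),\qquad\int e^{-f}dV_g=1 .$$
Put $\mathcal E(g)=\operatorname{Ric}+\nabla^2f_g$. Pulling $\hat g(t)$ back by the flow of $-\nabla f_{\hat g(t)}$ gives a solution of
$$\partial_tg=-2\mathcal E(g),\qquad g(0)=g_0.\tag{1}$$
From now on $g(t)$ denotes this solution.

### 2.2 Existence for the Linearized Flow

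**Lemma 1.** *Let $\mathcal E'$ be the derivative of $\mathcal E$ at $g(t)$. For every smooth source $F$ and smooth initial value, the equation $\partial_tk+2\mathcal E'[k]=F$ has a smooth solution on $[0,T]$.*

*Proof.* We use the linear form of the trick of DeTurck (1983). The variation formula for the Ricci tensor gives
$$2\mathcal E'[k]=-\Delta_Lk+\mathcal L_{\nabla f}k+\mathcal L_{Y[k]}g,$$
where $\Delta_L$ is the Lichnerowicz Laplacian and $Y[k]$ is a vector field. Solve the parabolic equation $\partial_tk^0-\Delta_Lk^0+\mathcal L_{\nabla f}k^0=F$ with the given initial value. Since $\mathcal E$ commutes with diffeomorphisms, $(\partial_t+2\mathcal E')\mathcal L_Xg=\mathcal L_{\partial_tX}g$. Take $k=k^0+\mathcal L_Xg$ with $\partial_tX=-Y[k^0]$ and $X(0)=0$. ∎

## 3 Gradient Flow of Fisher Metrics on Neural Networks

### 3.1 Minimax Reconstruction Loss

**Definition 2.** An *encoder* is a smooth map $p=(p_1,\dots,p_N)$ from $M$ to the open probability simplex whose Fisher metric
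$$G=\sum_jp_j\,d\log p_j\otimes d\log p_j$$
is positive definite. A *decoder* is a family of positive continuous probability densities $\pi_1,\dots,\pi_N$ with respect to $dV_G$. The *loss* is
$$L(p)=\min_\pi\ \max_{x\in M}\Big(-\sum_jp_j(x)\log\pi_j(x)\Big).$$

This is the worst-case cross-entropy of recovering $x$ from a label drawn from $p(x)$. It involves only $p$ and its first derivatives. We write $w_j=\log p_j$ and $\psi_j=\sqrt{p_j}$. Then $\psi$ is an immersion into the unit sphere of $\mathbb R^N$, and $G=4\,d\psi\cdot d\psi$.

Let $\mu$ be a probability measure on $M$ with positive continuous density. For a family of functions $u=(u_j(x))$, set
$$q_j=\int p_j\,d\mu,\qquad E_xu=\sum_jp_j(x)u_j(x),\qquad E_ju=\frac1{q_j}\int u_jp_j\,d\mu .$$
The operator $P=E_xE_j$ is a self-adjoint Markov operator on $L^2(\mu)$. The Bayes decoder for the prior $\mu$ has pointwise loss
$$\ell_{p,\mu}=\log\frac{dV_G}{d\mu}-\sum_jp_j\log\frac{p_j}{q_j}.\tag{2}$$

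**Lemma 3.** *There is a unique $\mu=\mu_p$ for which $\ell_{p,\mu}$ is constant, and this constant is $L(p)$. The density of $\mu_p$ is smooth. As an element of $C^0$, it depends smoothly on $p\in C^1$.*

*Proof.* See Appendix B. ∎

### 3.2 Steepest Descent

We train by natural gradient (Amari, 1998), with inputs drawn from the worst-case distribution $\mu_p$. The squared length of a variation $\delta w$ is therefore $\int E_x[(\delta w)^2]\,d\mu_p$. Training time is denoted by $s$. Products and logarithms of vectors are taken componentwise.

**Lemma 4.** *The natural-gradient flow of $L$ is*
$$\partial_s\psi=\Pi_\psi\big[\Delta_G\psi+\psi(\log\psi-\tfrac12\log q)\big],\tag{3}$$
*where $q_j=\int p_j\,d\mu_p$ and $\Pi_\psi$ is the orthogonal projection onto the complement of $\psi,\partial_1\psi,\dots,\partial_n\psi$.*

*Proof.* See Appendix B. ∎

Thus training is a forced mean curvature flow in a sphere of high dimension.

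## 4 Evolution of Fisher Metrics under the Gradient Flow

### 4.1 Analysis on Nearly Gaussian Encoders

Fix $\kappa>0$, and put $N=\lceil\varepsilon^{-n-\kappa}\rceil$. Let $\nu$ be the normalized volume of $g_0$. By Gariboldi and Gigante (2021, Theorem 6 and the estimate following it), there are points $y_1,\dots,y_N$ such that
$$\Big|\frac1N\sum_jF(y_j)-\int F\,d\nu\Big|\le C_kN^{-k/n}\|F\|_{C^k}\quad\text{for all integers }k>n/2.\tag{4}$$
If $M$ is not orientable, apply their theorem on the orientation cover and project the points.

**Definition 5.** Fix a smooth function $D_0$ on $M\times M$ that equals $\frac12d_{g_0}^2$ near the diagonal and is positive off the diagonal. The *Gaussian encoder* is
$$p^0_j(x)=\frac{\exp(-D_0(x,y_j)/\varepsilon^2)}{\sum_i\exp(-D_0(x,y_i)/\varepsilon^2)} .$$

We first construct a trajectory that starts at $p^0$ and solves (3), up to tangential motion, to any prescribed accuracy. We always write $t=\varepsilon^2s/2$.

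**Lemma 6.** *For every $K$ and all small $\varepsilon$, there are encoders $\bar p(s)$, probability measures $\bar\mu\propto e^{-\bar f}dV_{\bar G}$, vector fields $\bar b$, functions $\bar b_0$ and numbers $\bar L(s)$, defined for $0\le t\le T$, with $\bar p(0)=p^0$ and the following properties. Here $\bar q_j=\int\bar p_j\,d\bar\mu$ and $\rho_j=d_{\bar G}(\cdot,y_j)$.*

*(i) We have $|\ell_{\bar p,\bar\mu}-\bar L|\le\varepsilon^K$ and*
$$\partial_s\bar\psi=\Delta_{\bar G}\bar\psi+\bar b\cdot\nabla\bar\psi+\bar\psi\,(\log\bar\psi-\tfrac12\log\bar q+\bar b_0)+r,\qquad|r|\le\varepsilon^K.\tag{5}$$

*(ii) In every $C^k$, $\varepsilon^2\bar G=g(t)+O(\varepsilon^2)$ and $\bar f=f_{g(t)}+O(\varepsilon^2)$. Also $\bar L=\frac n2\log(2\pi e)-\frac{\varepsilon^2}2\lambda(g(t))+O(\varepsilon^4)$.*

*(iii) We have $\bar q_j\asymp1/N$. On a ball $\rho_j\le c/\varepsilon$,*
$$\bar w_j=-\tfrac12\rho_j^2+\Xi(x,y_j)-\log(N\varepsilon^n),$$
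*with $\Xi$ bounded in every $C^k(M\times M)$. Outside this ball, $\bar w_j\le-c'\varepsilon^{-2}$. For some $c_0>0$ independent of $K$, both $E_xe^{c_0\rho^2}$ and $E_je^{c_0\rho^2}$ are bounded.*

*(iv) With gradients and norms taken in $\bar G$,*
$$|\bar b+\nabla\bar f|\le C\varepsilon^3,\quad|\bar b_0-\tfrac n2\log\varepsilon|\le C,\quad|\partial_s\log\bar\mu|\le C\varepsilon^2,\quad|\partial_s\bar w_j|\le C\varepsilon^2(1+\rho_j^2).$$
*Every space-time $C^k$ norm of $\bar w_j$ is $O(\varepsilon^{-2})$.*

*Proof.* See Appendix C. ∎

### 4.2 Linear Stability

In this subsection we fix a time, work with the encoder of Lemma 6, and omit the bars. All geometric operations refer to $G$. Put
$$Z_j=\nabla w_j,\qquad\operatorname{Ric}_f=\operatorname{Ric}+\nabla^2f,\qquad\operatorname{div}_f=e^f\operatorname{div}(e^{-f}\,\cdot\,).$$
For a family $u$, let $\|u\|^2=\int E_x|u|^2d\mu$. This includes functions of $x$ alone and of $j$ alone.

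The linearization of (3) contains one Schrödinger operator for each output unit. We truncate its potential, because $\psi\log\psi$ cannot be linearized where $\psi$ is tiny. Let
$$\rho_*^2=\frac{20}{c_0}\log\frac1\varepsilon,\qquad\mathsf a=G^{-1}-\operatorname{Ric}_f,\qquad U_j^0=\frac{\operatorname{div}_f(\mathsf a\nabla\psi_j)}{\psi_j}.$$
Set $U_j=U_j^0$ where $\rho_j\le\rho_*$, and $U_j=\rho_*^2/8$ elsewhere. For $\eta:M\to\mathbb R^N$ define
$$\mathsf n_j(\eta_j)=\int\big(\mathsf a(\nabla\eta_j,\nabla\eta_j)+U_j\eta_j^2\big)d\mu,\qquad\mathsf n(\eta)=\sum_j\mathsf n_j(\eta_j).$$

Let $\xi=(\xi^1,\dots,\xi^n)$ be normal coordinates at $y_j$, cut off smoothly at distance of order $1/\varepsilon$, and shifted so that $E_j\xi=0$.

**Lemma 7.** *Write a function $v$ as $m+e\cdot\xi+v'$, with $m\in\mathbb R$, $e\in\mathbb R^n$, $E_jv'=0$ and $E_j[v'\xi]=0$. Then*
$$q_j^{-1}\mathsf n_j(\psi_jv)-E_j[(v-m)^2]\ge(1-C\varepsilon^2)E_j[v'^2]-C\varepsilon^4E_j[v^2].$$

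*Proof.* See Appendix D.2. ∎

The next theorem combines the units. The term in $h$ is the destabilizing feedback through the metric. The terms in $\phi$ come from the response of the worst-case distribution.

**Theorem 8.** *Let $u$ be smooth with $E_xu=0$ and $E_x[uZ]=0$, and put $h=E_x[u\,Z\otimes Z]$. There is a function $\phi$ on $M$ with $\int\phi\,d\mu=0$ and $\|\phi\|\le C\|u\|$ such that*
$$\mathcal Q:=\mathsf n(\psi u)-\|u\|^2-\tfrac12\|h\|^2+\|E_j(u-\phi)\|^2-\|\phi\|^2\ \ge\ -C\varepsilon^2\|u\|^2 .$$

*Proof.* See Appendix D.3. ∎

### 4.3 Long Time Convergence

A growth rate of order $\varepsilon^2$ is exactly what a training time of order $\varepsilon^{-2}$ allows. This leads to the main result.

**Theorem 9.** *Suppose the Ricci flow $\hat g$ from $g_0$ is smooth on $[0,T]$. For all small $\varepsilon$, the flow (3) from the Gaussian encoder has a smooth solution for $0\le s\le2T/\varepsilon^2$. There are diffeomorphisms $\varphi_t$ of $M$ such that $g^\varepsilon(t)=\varepsilon^2\varphi_t^*G(2t/\varepsilon^2)$ satisfies, for $0\le t\le T$,*
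$$\|g^\varepsilon(t)-\hat g(t)\|_{C^1}+\|\operatorname{Rm}(g^\varepsilon(t))-\operatorname{Rm}(\hat g(t))\|_{C^0}\le C\varepsilon^2 .$$
*Moreover,*
$$\Big|L\big(p(2t/\varepsilon^2)\big)-\tfrac n2\log(2\pi e)+\tfrac{\varepsilon^2}2\lambda(\hat g(t))\Big|\le C\varepsilon^4 .$$
*There is a $K$ such that the same holds for every initial encoder with $\|\psi(0)-\sqrt{p^0}\|_{C^3}\le\varepsilon^K$.*

*Proof.* See Appendix E. ∎

**Remark.** If the maximum over $x$ is replaced by an average over a fixed data distribution, formula (12) below gives Perelman's $\mathcal F$-functional in place of $\lambda$. Its gradient flow contains a backward heat equation. This is why we use a minimax loss.

### 4.4 Approximation with Finite Networks

Fix any smooth reference metric on $M$. Let $e_1,\dots,e_m$ be its Laplace eigenfunctions with eigenvalue at most $\Lambda^2$; on a flat torus these are cosine units. Consider the network
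$$p_\theta(x)=\operatorname{softmax}\Big(\sum_i\theta_{ji}e_i(x)\Big)_{j\le N},\qquad\sum_j\theta_{ji}=0 .$$
Initialize it by centering the logits of $p^0$ and projecting them onto the span of the $e_i$. Train it by
$$\frac{d\theta}{ds}=-I(\theta)^{-1}\nabla_\theta L(p_\theta),\qquad I(\theta)=\int E_x[\nabla_\theta w\otimes\nabla_\theta w]\,d\mu_{p_\theta}.\tag{6}$$

**Theorem 10.** *Fix $\varepsilon$ as in Theorem 9. For large $\Lambda$, the solution of (6) exists for $0\le s\le2T/\varepsilon^2$. As $\Lambda\to\infty$, its encoder converges to the solution of (3) in every $C^k$, uniformly in $s$. Hence the estimates of Theorem 9 hold for the finite network once $\Lambda\ge\Lambda_0(\varepsilon)$.*

*Proof.* See Appendix F. ∎

**Corollary 11.** *Let $g_0$ be any metric on the two-torus, or a metric on the $n$-torus that is sufficiently close to a flat one in $C^3$. For every $\delta>0$ there is a $t$ with the following property. If $\varepsilon$ is small and $\Lambda\ge\Lambda_0(\varepsilon)$, then at time $2t/\varepsilon^2$ the metric $\varepsilon^2G$ has curvature at most $\delta$. After a diffeomorphism it is within $\delta$ of a flat metric in $C^1$.*

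*Proof.* In these cases the Ricci flow exists for all time and converges to a flat metric (Hamilton, 1988; Guenther et al., 2002). Choose $t$ large and apply Theorem 10 with $T=t$. ∎

## 5 Conclusion

For the minimax reconstruction loss, natural-gradient training follows the Ricci flow, and the decrease of the loss becomes Perelman's monotonicity of $\lambda$. Geometrically, every smooth Ricci flow on a closed manifold is a slow limit of forced mean curvature flows in spheres.

The theorems concern this loss, exact gradients and continuous time. They make no claim about stochastic gradient descent on classification tasks. We have not quantified $\Lambda_0(\varepsilon)$, and the behavior of the network at a singular time of the Ricci flow remains open.

## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 1998.
- A. Baptista et al. Deep learning as Ricci flow. *Scientific Reports* 14, 2024.
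- R. Berman. Relative Kähler–Ricci flows and their quantization. *Analysis & PDE* 6, 2013.
- P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1981.
- N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation* 10, 1998.
- J. Chen, T. Huang, W. Chen and Y. Liu. Thoughts on the consistency between Ricci flow and neural network behavior. arXiv:2111.08410, 2021.
- J. Chen, H. Chen, M. Wang, G. Dai, I. Tsang and Y. Liu. Learning discretized neural networks under Ricci flow. arXiv:2302.03390, 2023.
- G. Cho and H. C. Jang. Statistical uniformization of surfaces by heat-kernel Fisher information. arXiv:2610.37520, 2026.
- B. Chow and R. Koirala. The Fisher metric of the Ricci flow heat kernel. arXiv:2608.14478, 2026.
- B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 1994.
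- P. de Mottoni and M. Schatzman. Geometrical evolution of developed interfaces. *Trans. Amer. Math. Soc.* 347, 1995.
- D. DeTurck. Deforming metrics in the direction of their Ricci tensors. *J. Differential Geom.* 18, 1983.
- J. Fine. Calabi flow and projective embeddings. *J. Differential Geom.* 84, 2010.
- B. Gariboldi and G. Gigante. Optimal asymptotic bounds for designs on manifolds. *Analysis & PDE* 14, 2021. Numbering as in arXiv:1811.12676.
- N. Gigli and C. Mantegazza. A flow tangent to the Ricci flow via heat kernels and mass transport. *Adv. Math.* 250, 2014.
- C. Guenther, J. Isenberg and D. Knopf. Stability of the Ricci flow at Ricci-flat metrics. *Comm. Anal. Geom.* 10, 2002.
- J. Halverson and F. Ruehle. Metric flows with neural networks. arXiv:2310.19870, 2023.
- R. Hamilton. Three-manifolds with positive Ricci curvature. *J. Differential Geom.* 17, 1982.
- R. Hamilton. The Ricci flow on surfaces. *Contemp. Math.* 71, 1988.
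- M. Hehl, M. von Renesse and M. Weber. Neural feature geometry evolves as discrete Ricci flow. arXiv:2509.22362, 2025.
- O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.
- R. Linsker. Self-organization in a perceptual network. *Computer* 21, 1988.
- G. Perelman. The entropy formula for the Ricci flow and its geometric applications. arXiv:math/0211159, 2002.
- B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.
- G. Strang. Accurate partial difference methods II. *Numer. Math.* 6, 1964.

## Appendix A. Differential Geometry

We use four standard facts. The symbol $*$ denotes a universal contraction.

1. Let $D=\frac12d_g(x,y)^2$ and $V=\exp_x^{-1}y$. Near the diagonal,
$$\nabla_xD=-V,\qquad\nabla_x^2D=g-\tfrac13\operatorname{Rm}(\cdot,V,V,\cdot)+O(|V|^3).\tag{7}$$

2. Laplace's method gives a complete expansion in integer powers of $\tau$, beginning with
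$$(2\pi\tau)^{-n/2}\int e^{-D/\tau}A(y)\,dV_g(y)=A(x)+\tau\big(\tfrac12\Delta A-\tfrac16RA\big)(x)+O(\tau^2).\tag{8}$$
Each coefficient depends on finitely many derivatives at $x$. The expansion may be differentiated in $x$, in $\tau$ and in parameters.

3. In normal coordinates $\xi$,
$$\Delta\xi=-\tfrac23\operatorname{Ric}\xi+O(|\xi|^2),\qquad\nabla^2\xi=\operatorname{Rm}*\,\xi+O(|\xi|^2).\tag{9}$$

4. For $d\mu\propto e^{-f}dV_g$ and any vector field $X$, integration by parts gives
$$\tfrac12\|\mathcal L_Xg\|^2=\|\nabla X\|^2+\|\operatorname{div}_fX\|^2-\int\operatorname{Ric}_f(X,X)\,d\mu.\tag{10}$$

## Appendix B. Proofs for the Information Geometry

**Proof for Lemma 3.** Formula (2) is unchanged when $\mu$ is multiplied by a constant. Its derivative with respect to $\log\mu$ is $P-1$, so the map $\log\mu\mapsto\log\mu+\ell_{p,\mu}$ has derivative $P$. This operator reduces oscillation by the factor $1-\sum_j\min p_j<1$, uniformly in $\mu$. The map therefore has a unique fixed point in $C(M)/\mathbb R$.

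Formula (2) shows that the corresponding density is smooth. The implicit function theorem gives its smooth dependence on $p$. By Gibbs' inequality, no decoder has a smaller $\mu$-average loss than the Bayes decoder. Since the Bayes decoder has constant loss, it is minimax. ∎

**Proof for Lemma 4.** Write $\mu_p\propto e^{-f}dV_G$, and let $u=\delta w$, so that $E_xu=0$. Differentiate the identity $L=\ell_{p,\mu_p}$ and integrate against $\mu_p$. The variations of $\mu$ and $q$ contribute nothing, because both keep total mass one. Since $\frac12\operatorname{tr}_G\delta G=E_x[\frac12u|\nabla w|^2+\nabla w\cdot\nabla u]$, integration by parts gives
$$\delta L=-\int E_x\Big[u\big(\Delta w-\nabla f\cdot\nabla w+\tfrac12|\nabla w|^2+w-\log q\big)\Big]d\mu_p .$$
Thus $\partial_sw$ is the expression in parentheses, up to a function of $x$. Multiplying by $\psi/2$ gives the bracket in (3), up to the span of $\psi$ and the $\partial_a\psi$. The velocity is orthogonal to $\psi$ because $|\psi|=1$. It is orthogonal to the $\partial_a\psi$ because $L$ is invariant under diffeomorphisms. ∎

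## Appendix C. Proof for Lemma 6

Put $\tau=\varepsilon^2$. In this appendix, geometric operations refer to a metric $g$ unless marked otherwise, and derivatives act on $x$.

### C.1 The Ansatz

Take a metric $g$ near the curve $g(t)$, a function $f$, and a function $\Psi(x,y)=O(d(x,y)^3)$, all bounded in $C^\infty$. Let $D=\frac12\chi d_g^2+(1-\chi)D_0$, where $\chi$ is a fixed cutoff supported close to the diagonal and equal to one near it. Define
$$W=-\frac D\tau+\Psi+\alpha(x),\qquad p_j(x)=\frac{e^{W(x,y_j)}}{N(2\pi\tau)^{n/2}},$$
with $\alpha$ determined by $\sum_jp_j=1$. Put
$$\gamma=\tau G,\qquad d\mu=e^{-f}dV_\gamma,\qquad Q(y)=(2\pi\tau)^{-n/2}\int e^{W(x,y)}d\mu(x).$$
Then $q_j=Q(y_j)/N$. We normalize $\mu$ at the end; this leaves $\ell$ unchanged and adds a bounded constant to $\bar b_0$.

The $C^k$ norm of $e^{-D/\tau}$ is $O(\varepsilon^{-k})$. By (4), the sums $E_x$ may therefore be replaced by integrals against $\nu$. The errors, and their derivatives, are smaller than every power of $\varepsilon$. So (8) applies to all the quantities below. Writing $d\nu=e^{-\sigma}dV_g$, we get $\alpha=\sigma+O(\tau)$.

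### C.2 The Metric and the Loss

The identity $G=-E_x\nabla^2W$, together with (7), gives
$$\gamma=g-\tau\big(\tfrac13\operatorname{Ric}+\nabla^2\sigma\big)+O(\tau^2).\tag{11}$$
Hence $J:=\log(dV_\gamma/dV_g)=-\frac\tau2(\frac13R+\Delta\sigma)+O(\tau^2)$. Put $\vartheta=\alpha-f+J$. Formula (2) becomes
$$\ell=\tfrac n2\log2\pi+E_x\big[D/\tau-\Psi+\log Q(y)\big]-\vartheta+J .$$
Let $\mathcal H(\vartheta)=\frac12\Delta\vartheta+\frac12|\nabla\vartheta|^2-\frac16R$. Up to errors $O(\tau^2)$, (8) gives
$$\log Q=\vartheta+\tau\mathcal H(\vartheta),\qquad E_x[D/\tau]=\tfrac n2+\tau\mathcal H(-\sigma),$$
$$E_x\Psi=0,\qquad E_x[\vartheta(y)]=\vartheta+\tau\big(\tfrac12\Delta\vartheta-\nabla\sigma\cdot\nabla\vartheta\big).$$
Adding these and using $\vartheta=\sigma-f+O(\tau)$, we find
$$\ell=\tfrac n2\log(2\pi e)-\tfrac\tau2\big(R+2\Delta f-|\nabla f|^2\big)+O(\tau^2).\tag{12}$$

### C.3 The Velocity

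Let
$$\mathcal A=\tau\big(\Delta_\gamma W+\tfrac12|dW|_\gamma^2\big)+W-\log Q(y).$$
With $\bar b=\tau\mathsf b$ and $\bar b_0=\frac n4\log(2\pi\tau)+\frac12(\mathsf b_0+\partial_s\alpha)$, equation (5) without its residual reads
$$-\tau^{-1}\partial_sD+\partial_s\Psi=\mathcal A+\tau\,dW(\mathsf b)+\mathsf b_0.\tag{13}$$

Near the diagonal the terms of order $\tau^{-1}$ in $\mathcal A$ cancel, since $|\nabla D|^2=2D$. By (11), the term of order zero is $\mathcal B+\Psi+V\cdot\nabla\Psi$, where
$$\mathcal B=-\Delta D+\tfrac12\big(\tfrac13\operatorname{Ric}+\nabla^2\sigma\big)(V,V)+d\sigma(V)+\sigma(x)-\sigma(y)+f(y).$$
By (7) and Taylor's formula,
$$\mathcal B=-n+f(x)+df(V)+\tfrac12(\operatorname{Ric}+\nabla^2f)(V,V)+O(|V|^3).$$

We solve (13) as a formal series in $\tau$ and a Taylor series along the diagonal. Since $\tau\nabla W=V+O(\tau)$, its parts of degree zero and one determine $\mathsf b_0$ and $\mathsf b=-\nabla f+O(\tau)$. Its part of degree two is
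$$\partial_sg=-\tau(\operatorname{Ric}+\nabla^2f)+\tau^2\mathcal R_1.\tag{14}$$
After substituting (14) into $\partial_sD$, the remaining part is
$$\partial_s\Psi=\Psi+V\cdot\nabla\Psi+\mathcal B'[g,f]+\tau\mathcal R_2,\tag{15}$$
in which every term is $O(|V|^3)$. By (12), we make $\ell$ constant by requiring
$$R+2\Delta f-|\nabla f|^2=\text{const}+\tau\mathcal R_3,\qquad\int e^{-f}dV_g=1.\tag{16}$$
The $\mathcal R_i$ are formal series in nonnegative powers of $\tau$. Each of their Taylor coefficients depends smoothly on finitely many derivatives of $g$ and $f$, and polynomially on finitely many derivatives of $\Psi$ on the diagonal.

### C.4 Solution to All Orders

Treat $s$ and $t$ as independent variables, and replace $\partial_s$ by $\partial_s+\frac\tau2\partial_t$. We use the algebra of finite sums
$$F(t,x)+\sum_{a\ge0,\ b\ge1}s^ae^{-bs}F_{ab}(t,x),$$
with $a,b$ integers and smooth coefficients. Call the first term the *steady part* and the rest the *decaying part*. We seek series
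$$g=g(t)+\sum_{i\ge1}\tau^ig_i,\qquad f=f_{g(t)}+\sum_{i\ge1}\tau^if_i,\qquad\Psi=\sum_{i\ge0}\tau^i\Psi_i$$
with coefficients in this algebra, such that $g_i$ and $\Psi_i$ vanish at $s=t=0$.

On Taylor terms of degree $m\ge3$, the operator $1+V\cdot\nabla$ acts as multiplication by $1-m\le-2$, modulo terms of higher degree. Hence $\partial_s\Psi_i=(1+V\cdot\nabla)\Psi_i+F$, with zero data at $s=0$, can be solved degree by degree within the algebra. This determines $\Psi_0$. By (1), equation (14) holds at order $\tau$ if $g_1$ has no decaying part.

Suppose that all coefficients of index less than $i$ are known, together with the decaying part of $g_i$. The linearization of (16) in $f$ is $2(\Delta-\nabla f\cdot\nabla)$. So order $\tau^i$ of (16) expresses $f_i$ as the derivative of $g\mapsto f_g$ in the direction $g_i$, plus known terms. Order $\tau^{i+1}$ of (14) then becomes
$$\partial_sg_{i+1}+\tfrac12\partial_tg_i+\mathcal E'[g_i]=\text{known terms}.$$

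By Lemma 1, the steady part of this equation can be solved for the steady part of $g_i$, with $g_i=0$ at $s=t=0$. Integrating its decaying part from $s=\infty$ gives the decaying part of $g_{i+1}$. Finally, order $\tau^i$ of (15) gives $\Psi_i$. This completes the induction.

### C.5 Truncation

Given $m$, keep enough powers of $\tau$ and enough Taylor terms of the $\Psi_i$, cut the latter off away from the diagonal, and set $t=\tau s/2$. Then (13) holds up to $O(\tau^m+|V|^m)$ near the diagonal, and $\ell$ is constant up to $O(\tau^m)$. Away from the diagonal, the error in (13) is polynomial in $1/\tau$.

The residual $r$ is $\bar\psi/2$ times the error in (13). Since $|V|^me^{-c|V|^2/\tau}\le C\varepsilon^m$, a large $m$ gives (i). The initial conditions give $\bar p(0)=p^0$, and (11) and (12) give (ii).

By (11), $d_g^2-d_\gamma^2=O(\tau)$ in every $C^k$ near the diagonal. This gives the form of $\bar w_j$ in (iii). The exponential moments are bounded by (4) and (8), once $c_0\rho^2\le D/(2\tau)$.

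Finally, $\partial_sg$, $\partial_sf$ and $\partial_s\gamma$ are $O(\tau)$, while $\partial_s\Psi=O(d(x,y)^3)$. Also $\partial_s\alpha=E_x[\partial_sD/\tau-\partial_s\Psi]$. Together with the formulas for $\bar b$ and $\bar b_0$, this gives (iv). ∎

## Appendix D. Proofs for the Linear Stability

We use the conventions of Section 4.2. By Lemma 6(ii) and (iii), $|\nabla^k\operatorname{Rm}|\le C\varepsilon^{k+2}$, and $|\nabla^kf|+|\nabla^k\Xi|\le C\varepsilon^k$ for $k\ge1$.

Write $O_*(\varepsilon^k)$ for a quantity bounded by $C\varepsilon^k(1+\rho_j)^C$. Such a quantity has $L^2$ norm $O(\varepsilon^k)$ under both $E_x$ and $E_j$.

### D.1 Moments and Tails

Put $S=-\nabla^2w-G$. We have the exact identities
$$E_xZ=0,\qquad E_x[Z\otimes Z]=G,\qquad E_xS=0 .$$
Near $y_j$, $S=\nabla^2(\rho^2/2)-G-\nabla^2\Xi$. Applying (7) and (8) to $E_xS=0$ gives
$$\nabla_x^2\Xi|_{y=x}=-\tfrac13\operatorname{Ric}+O(\varepsilon^4).\tag{17}$$
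Since $Z=\exp_x^{-1}y_j+O(\varepsilon)$ there, we also get
$$S=\tfrac13\big(\operatorname{Ric}-\operatorname{Rm}(\cdot,Z,Z,\cdot)\big)+O_*(\varepsilon^3),\qquad\nabla S=\operatorname{Rm}*Z+O_*(\varepsilon^3).\tag{18}$$

Laplace's expansion proceeds in powers of $\varepsilon^2$. It gives $E_xZ^{\otimes3}=O(\varepsilon)$ and, for symmetric tensors $k$,
$$E_x\big[(k(Z,Z)-\operatorname{tr}k)^2\big]=(2+O(\varepsilon^2))|k|^2.\tag{19}$$
By (18), $E_x[S\otimes Z]=O(\varepsilon^3)$. Differentiating $E_x[Z\otimes Z]=G$ gives $E_x[Z_aZ_bZ_c]=E_x[S_{ab}Z_c+S_{ac}Z_b]$. Therefore
$$E_x[S\otimes Z]=O(\varepsilon^3),\qquad E_xZ^{\otimes3}=O(\varepsilon^3).\tag{20}$$

Let $\mathcal NA=-p_j^{-1}\operatorname{div}_f(p_j\mathsf a\nabla A)$. This operator is symmetric for $E_j$, with $E_j[B\,\mathcal NA]=E_j[\mathsf a(\nabla A,\nabla B)]$. Moreover,
$$q_j^{-1}\mathsf n_j(\psi_jA,\psi_jB)=E_j\big[B\,\mathcal NA+(U_j-U_j^0)AB\big].\tag{21}$$
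The function $U-U^0$ is $O_*(1)$ and is supported in $\rho>\rho_*$. By Lemma 6(iii), its product with any fixed power of $1+\rho$ has $L^2$ norm $O(\varepsilon^4)$ under $E_x$ and $E_j$. We use this bound whenever we apply (21).

### D.2 Proof for Lemma 7

*Linear functions.* First use the unshifted coordinates, and put $\Theta=\Xi(\cdot,y_j)-f$. Gauss' lemma gives
$$\mathcal N\xi=\xi-\Delta\xi-\nabla\Theta\cdot\nabla\xi+p_j^{-1}\operatorname{div}_f(p_j\operatorname{Ric}_f\nabla\xi).$$
Expand the last three terms at $y_j$. The term of order $\varepsilon$ is constant. By (9) and (17), the term of order $\varepsilon^2$ is
$$\big(\tfrac23\operatorname{Ric}+\tfrac13\operatorname{Ric}+\nabla^2f-\operatorname{Ric}_f\big)\xi=0 .$$
The terms of order $\varepsilon^3$ are constant or quadratic in $\xi$. Since $E_j\mathcal N\xi=0$, the shift absorbs the constant of order $\varepsilon$. For the shifted coordinates we obtain
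$$\mathcal N\xi=\xi+\varepsilon^3\mathsf P(\xi)+O_*(\varepsilon^4),\tag{22}$$
where $\mathsf P$ is an even polynomial with bounded coefficients. Odd moments of $\xi$ are $O(\varepsilon)$. Hence
$$E_j[\xi\otimes(\mathcal N\xi-\xi)]=O(\varepsilon^4),\qquad E_j[\xi\otimes\xi]=I+O(\varepsilon^2).\tag{23}$$

*Quadratic functions.* Let $\mathcal P_i$ be the space of polynomials in $\xi$ of degree at most $i$. By (22) and the product rule, $H=\xi^a\xi^b-\delta^{ab}$ satisfies $\mathcal NH=2H+O_*(\varepsilon^2)$. By the symmetry of $\mathcal N$, the projection of $H$ onto $\mathcal P_1$ is $O(\varepsilon^2)$. So the same approximate eigenvalue equation holds for unit vectors in $\mathcal P_2\cap\mathcal P_1^\perp$.

*The remaining functions.* For small $\varepsilon$ we claim that
$$q_j^{-1}\mathsf n_j(\psi_jv)\ge\tfrac52E_j[v^2]\qquad\text{for }v\perp\mathcal P_2.$$
This is the usual harmonic approximation (Simon, 1983). Suppose it fails along a sequence $\varepsilon\to0$, with arbitrary times and units. Normalize the functions $\psi_jv$ in $L^2(\mu)$ and view them in the coordinates $\xi$. The density of $\mu$, divided by its value at $y_j$, tends to one locally.

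Since $U_j\ge\frac18\min(\rho_j,\rho_*)^2-C$, the rescaled functions are bounded in $H^1_{\rm loc}$ and lose no mass at infinity. A subsequence converges to a unit vector of $L^2(\mathbb R^n)$. This vector is orthogonal to the Hermite functions of degree at most two, and its energy for $-\Delta+|\xi|^2/4-n/2$ is at most $5/2$. That is impossible, because the spectrum on this subspace starts at $3$.

*Conclusion.* The last two parts give $q_j^{-1}\mathsf n_j(\psi_jv')\ge(2-C\varepsilon^2)E_j[v'^2]$. By (21) and (23), the terms of $q_j^{-1}\mathsf n_j(\psi_jv)$ that involve $m$, or only $e$, add up to $E_j[(e\cdot\xi)^2]+O(\varepsilon^4)E_j[v^2]$. By (22), the cross term between $e\cdot\xi$ and $v'$ is at most
$$C\varepsilon^3|e|\,(E_j[v'^2])^{1/2}\le C\varepsilon^4|e|^2+C\varepsilon^2E_j[v'^2]$$
in absolute value. This proves the lemma. ∎

### D.3 Proof for Theorem 8

Normalize $\|u\|=1$, so that $\|h\|\le C$. We will add to $u$ an infinitesimal diffeomorphism that makes the variation of the metric almost divergence free.

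*Step 1: the vector field.* Let $X$ minimize $\|h-\mathcal L_XG\|^2+\varepsilon^2\|X\|^2$. It solves an elliptic system and is smooth. Put
$$k=h-\mathcal L_XG,\qquad\phi=\operatorname{div}_fX,\qquad v=u+X\cdot Z .$$
The Euler–Lagrange equation, comparison with $X=0$, and (10) give
$$\operatorname{div}_fk=-\tfrac12\varepsilon^2X,\qquad\|k\|+\|\nabla X\|+\|\phi\|+\varepsilon\|X\|\le C.\tag{24}$$
Note that $\|X\|$ and $\|v\|$ may be of order $1/\varepsilon$. Integration by parts gives $E_jv=E_j(u-\phi)$.

*Step 2: expansion of the form.* We have $\nabla(X\cdot Z)=\nabla X\cdot Z-X-SX$. By (20), (21) and (24),
$$\mathsf n(\psi\,X\cdot Z)-\|X\cdot Z\|^2=\|\nabla X\|^2-\int\operatorname{Ric}_f(X,X)\,d\mu+O(\varepsilon^2).$$
By (10), the right side equals $\frac12\|\mathcal L_XG\|^2-\|\phi\|^2+O(\varepsilon^2)$.

For the cross term, differentiate the two constraints on $u$. This gives
$$E_x\nabla u=0,\qquad E_x[\nabla u\otimes Z]=-h+E_x[uS].$$
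It remains to treat $\int E_x[\mathsf a(\nabla u,SX)]\,d\mu=-\langle u,p^{-1}\operatorname{div}_f(p\,\mathsf aSX)\rangle$. By (18) and the identity $\operatorname{Rm}(Z,Z,Z,\cdot)=0$,
$$p^{-1}\operatorname{div}_f(p\,\mathsf aSX)=\operatorname{Rm}*X*Z+O_*(\varepsilon^3)|X|+O_*(\varepsilon^2)|\nabla X| .$$
The first term is orthogonal to $u$, and the others have norm $O(\varepsilon^2)$. Hence
$$\mathsf n(\psi u,\psi\,X\cdot Z)=-\tfrac12\langle h,\mathcal L_XG\rangle+O(\varepsilon^2).$$
Since $\langle u,X\cdot Z\rangle=0$, we conclude that
$$\mathcal Q=\mathsf n(\psi v)-\|v\|^2+\|E_jv\|^2-\tfrac12\|k\|^2+O(\varepsilon^2).$$

Write $v_j=m_j+e_j\cdot\xi+v_j'$ as in Lemma 7, and sum that lemma with weights $q_j$. As $\varepsilon^4\|v\|^2\le C\varepsilon^2$, we get
$$\mathcal Q\ge(1-C\varepsilon^2)\|v'\|^2-\tfrac12\|k\|^2-C\varepsilon^2.\tag{25}$$

*Step 3: a test function.* Let $\omega=p^{-1}\operatorname{div}_f\operatorname{div}_f(pk)$. Then $E_j\omega=0$, and by (24),
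$$\omega=k(Z,Z)-\operatorname{tr}k-\langle k,S\rangle-\varepsilon^2X\cdot Z-\tfrac12\varepsilon^2\phi .$$
From (19), (20) and the identity $\varepsilon^2\|X\|^2=\langle k,\mathcal L_XG\rangle$, we obtain
$$\|\omega\|^2=2\|k\|^2+O(\varepsilon^2),\qquad\langle\omega,v\rangle=\langle k,h\rangle-\varepsilon^2\|X\|^2+O(\varepsilon^2)=\|k\|^2+O(\varepsilon^2).\tag{26}$$

*Step 4: the linear part of $v$.* We show that $\langle\omega,e\cdot\xi\rangle=O(\varepsilon^2)$. For each unit let $A=d\xi(X)$, a function with values in $\mathbb R^n$. It satisfies
$$|A|\le C|X|,\qquad|\nabla A|\le C|\nabla X|+O_*(\varepsilon^2)|X|.$$
Lemma 7, used as a Poincaré inequality, and (21) give $\|A-E_jA\|\le C$. Integration by parts gives $E_j[v\xi]=E_j[(u-\phi)\xi]-E_jA$. With (23), it follows that $\|e+A\|\le C$.

Now integrate by parts twice, and use $\nabla^2\xi=O_*(\varepsilon^2)$:
$$\langle\omega,e\cdot\xi\rangle=\Big\langle k,\sum_ae^a\nabla^2\xi^a\Big\rangle=-\Big\langle k,\sum_aA^a\nabla^2\xi^a\Big\rangle+O(\varepsilon^2).$$
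By (9), $\sum_aA^a\nabla^2\xi^a=\operatorname{Rm}*X*Z+O_*(\varepsilon^3)|X|$, with the curvature evaluated at $x$. The first term has zero $E_x$-mean, and the second contributes $O(\varepsilon^2)$.

*Step 5: conclusion.* By Step 4 and (26),
$$\|v'\|^2\ge\langle\omega,v'\rangle-\tfrac14\|\omega\|^2=\tfrac12\|k\|^2+O(\varepsilon^2).$$
Inserting this into (25) proves the theorem. ∎

## Appendix E. Proof for Theorem 9

Let $\delta=\varepsilon^A$. We choose $A$ large, then $K$ much larger than $A$, and then $\varepsilon$ small. The exponents in bounds of the form $\varepsilon^{\pm C}$ below do not depend on $A$ or $K$. Expectations, covariant derivatives and integral norms refer to the approximate solution of Lemma 6. Set
$$\|\eta\|_0^2=\int|\eta|^2d\bar\mu,\qquad\|\eta\|_1^2=\int\Big(|\nabla\eta|^2+\sum_j\big(1+\min(\rho_j,\rho_*)^2\big)\eta_j^2\Big)d\bar\mu .$$
The definition of $U$ gives
$$c\|\eta\|_1^2-C\|\eta\|_0^2\le\mathsf n(\eta)\le C\|\eta\|_1^2.\tag{27}$$

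### E.1 Gauge and Short Time Existence

We look for a reparametrized solution $\psi=\bar\psi+\eta$ with $|\psi|=1$ and $\psi\cdot\partial_a\bar\psi=0$. It must solve
$$\partial_s\psi=G^{ab}\nabla^2_{ab}\psi+b\cdot\nabla\psi+\psi\,(\log\psi-\tfrac12\log q+b_0),\tag{28}$$
where $b$ and $b_0$ are determined by the $n+1$ constraints. Differentiating the constraints expresses the products of $\partial_s\psi$ and $\nabla^2\psi$ with $\psi$ and $\partial_a\bar\psi$ through $\psi$ and $\nabla\psi$. So $b$ and $b_0$ are functions of $s,x,\psi,\nabla\psi$ and $q$.

The vector $\eta^\circ=\eta+\frac12|\eta|^2\bar\psi$ is orthogonal to $\bar\psi$ and the $\partial_a\bar\psi$, and it determines $\psi$. For this section of the normal bundle, (28) is a quasilinear parabolic system with scalar principal part. By Lemma 3, its nonlocal coefficient $q\in\mathbb R^N$ is a smooth function of $\psi\in C^1$.

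Schauder theory (Ladyzhenskaya et al., 1968) and the contraction principle give a smooth local solution. It continues as long as $\psi$ stays positive, close to $\bar\psi$ in $C^1$, and bounded in $C^{2,\alpha}$. Composing it with the flow that cancels its tangential velocity gives a solution of (3).

For the Gaussian encoder, $\eta(0)=0$. For a perturbed initial encoder, the implicit function theorem gives a reparametrization that satisfies the constraints, with $\|\eta(0)\|_{C^3}\le\varepsilon^{K-C}$.

We work on the maximal interval on which $\|\eta\|_{C^2}\le\delta$. Write $\eta^\circ=\bar\psi u$. Then $u$ satisfies the hypotheses of Theorem 8, and $\|\eta-\eta^\circ\|_i\le\varepsilon^{-C}\delta\|\eta\|_i$ for $i=0,1$. Differentiating $\eta\cdot\partial_a\bar\psi=0$ gives
$$G-\bar G=-8\,\eta\cdot\nabla^2\bar\psi+4\,d\eta\cdot d\eta.\tag{29}$$

### E.2 The Worst-Case Distribution

The kernel of $P$ with respect to $\bar\mu$ is $\sum_j\bar p_j(x)\bar p_j(x')/\bar q_j$. By (4) and Lemma 6(iii), it is at most $C\varepsilon^{-n}$, and it is at least $c\varepsilon^{-n}$ when $d_{g_0}(x,x')\le\varepsilon$. Applying the Poincaré inequality of $g_0$ to a mollification of a function $\beta$ at a scale comparable to $\varepsilon$ gives
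$$\operatorname{Var}_{\bar\mu}\beta\le C\varepsilon^{-n-2}\iint_{d_{g_0}\le\varepsilon}|\beta(x)-\beta(x')|^2d\bar\mu\,d\bar\mu\le C\varepsilon^{-2}\langle\beta,(1-P)\beta\rangle .$$
Thus, on functions of mean zero, $\mathcal G=(1-P)^{-1}$ has $L^2$ norm at most $C\varepsilon^{-2}$. Since $\mathcal G=1+P\mathcal G$, its $L^\infty$ norm is at most $\varepsilon^{-C}$.

Regard (2) as a function of three arguments in $C^0$: $p$, $\log\mu$, and $\log(dV_G/d\nu)-\sum_jp_j\log p_j$. Its first two derivatives are bounded by $\varepsilon^{-C}$ in an $\varepsilon^C$-neighborhood of the approximate solution. The contraction principle, Lemma 6(i) and the uniqueness in Lemma 3 give
$$\|\log(\mu_p/\bar\mu)\|_\infty+|\log(q/\bar q)|+|L-\bar L|\le\varepsilon^{-C}\delta.\tag{30}$$
They also show that $\log q$ is Lipschitz in $\psi\in C^1$ in this neighborhood, with constant $\varepsilon^{-C}$.

We now linearize (2). By (29), its variation with $\mu$ and $q$ held fixed is
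$$2\zeta:=-4\,\eta^\circ\cdot\big(\Delta\bar\psi+\bar\psi(\log\bar\psi-\tfrac12\log\bar q)\big)=-4\,\eta^\circ\cdot(\partial_s\bar\psi-r).$$
By Lemma 6(iv), $\|\zeta\|\le C\varepsilon^2\|u\|$. Subtract from $\zeta$ its mean, which affects only $L$, and put
$$z=E_xE_ju,\qquad\beta=\mathcal G(z+\zeta).$$
The first-order changes of $\log\mu_p$ and $\log q_j$ are then $2\beta$ and $2E_j(u+\beta)$.

The function $a\mapsto a^2\log a$ is $C^{1,1/2}$ on $[0,1]$. So the Taylor remainder of (2), together with the error in Lemma 6(i), has $L^2$ norm at most
$$\varepsilon^{-C}\big(\delta^{1/2}\|\eta\|_1+\delta\|\log(\mu_p/\bar\mu)\|+\varepsilon^K\big).$$
Applying $\mathcal G$ and absorbing the middle term, we obtain
$$\big\|\log(q/\bar q)-2E_j(u+\beta)\big\|\le\varepsilon^{-C}\big(\delta^{1/2}\|\eta\|_1+\varepsilon^K\big).\tag{31}$$

Let $\phi$ be the function from Theorem 8. Completing the square twice gives
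$$\langle\beta,z\rangle=\big\langle\mathcal G(z+\tfrac\zeta2),z+\tfrac\zeta2\big\rangle-\tfrac14\langle\mathcal G\zeta,\zeta\rangle\ge-2\langle z,\phi\rangle-\langle\phi,(1-P)\phi\rangle-C\varepsilon^2\|u\|^2 .$$
Adding $\|E_ju\|^2$ to both sides yields
$$\langle E_j(u+\beta),E_ju\rangle\ge\|E_j(u-\phi)\|^2-\|\phi\|^2-C\varepsilon^2\|u\|^2.\tag{32}$$

### E.3 Stability in the $L^2$-Norm

Subtract (5) from (28):
$$\begin{aligned}\partial_s\eta={}&\Delta\eta+\bar b\cdot\nabla\eta+\psi\log\psi-\bar\psi\log\bar\psi+(\bar b_0-\tfrac12\log\bar q)\eta\\&+(G^{ab}-\bar G^{ab})\nabla^2_{ab}\psi\\&-\tfrac12\psi\log(q/\bar q)\\&+(b-\bar b)\cdot\nabla\psi+(b_0-\bar b_0)\psi-r .\end{aligned}\tag{33}$$
We pair each line with $\eta$ in $L^2(\bar\mu)$. Call an error *admissible* if it is at most $C\varepsilon^2\|\eta\|_1^2+\varepsilon^{K-C}\|\eta\|_0$. For large $A$, this includes every error of size $\varepsilon^{-C}\delta^{1/2}\|\eta\|_1^2$.

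*First line.* The mean value theorem gives
$$(\psi_j\log\psi_j-\bar\psi_j\log\bar\psi_j)\eta_j\le\big(1+\log(\bar\psi_j+\delta)\big)\eta_j^2 .$$
Put $U_j^\delta=-\log(\bar\psi_j+\delta)+\frac12\log\bar q_j-\bar b_0$. Where $\rho_j\le\rho_*$, we have $\bar\psi_j\ge\varepsilon^C$. There (5) and Lemma 6(iv) give $U_j^\delta=U_j^0+O(\varepsilon^2(1+\rho_j^2))$. Where $\rho_j>\rho_*$, Lemma 6(iii) and (iv) give $U_j^\delta\ge\rho_*^2/4-C\ge U_j$. So the first line contributes at most $-\mathsf n(\bar\psi u)+\|u\|^2$, up to an admissible error.

*Second line.* Since $\nabla^2\bar\psi=\bar\psi(\frac14Z\otimes Z-\frac12\bar G-\frac12S)$, we have
$$\eta^\circ\cdot\nabla^2\bar\psi=\tfrac14h+O(\varepsilon^2|\eta^\circ|).$$
By (29), this line contributes $\frac12\|h\|^2$, up to an admissible error.

*Third line.* By (31), it contributes $-\langle E_j(u+\beta),E_ju\rangle$, up to an admissible error. We bound this by (32).

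*Fourth line.* Take the pointwise products of (33) with $\psi$ and $\partial_a\bar\psi$. The constraints give $\partial_s\eta\cdot\psi=-\eta\cdot\partial_s\bar\psi$ and $\partial_s\eta\cdot\partial_a\bar\psi=-\eta\cdot\partial_s\partial_a\bar\psi$. Solving the resulting linear system and using (30), we get
$$|b-\bar b|+|b_0-\bar b_0|\le\varepsilon^{-C}\delta^{1/2}.$$
Also $\eta\cdot\partial_a\psi=\eta\cdot\partial_a\eta$ and $\eta\cdot\psi=\frac12|\eta|^2$. So this line is admissible.

The time derivative of $\bar\mu$ contributes $O(\varepsilon^2)\|\eta\|_0^2$. Altogether,
$$\frac12\frac d{ds}\|\eta\|_0^2\le-\mathcal Q+C\varepsilon^2\|\eta\|_1^2+\varepsilon^{K-C}\|\eta\|_0 .$$

Theorem 8 gives $\mathcal Q\ge-C\varepsilon^2\|\eta\|_0^2$, while (27) gives $\mathcal Q\ge c\|\eta\|_1^2-C\|\eta\|_0^2$. Take a convex combination of these bounds, giving the second a weight equal to a large multiple of $\varepsilon^2$. This absorbs the term in $\|\eta\|_1^2$, and leaves
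$$\frac d{ds}\|\eta\|_0^2\le C\varepsilon^2\|\eta\|_0^2+\varepsilon^{K-C}\|\eta\|_0 .$$
Since $s\le2T/\varepsilon^2$, Gronwall's inequality gives
$$\|\eta\|_0\le\varepsilon^{K-C}.\tag{34}$$

### E.4 Continuation

On our interval, (28) gives $|\partial_s\psi|\le\varepsilon^{-C}$. By interpolation with the $C^2$ bound, $\psi$ is $\frac12$-Hölder in time with values in $C^1$. Hence $G^{ab}$, $b$, $b_0$, $\log q$ and $\psi\log\psi$ have parabolic $C^{1/2}$ norms at most $\varepsilon^{-C}$.

Apply the scalar Schauder estimate to each component of (28), on cylinders whose size is a fixed power of $\varepsilon$. It gives $\|\eta\|_{C^{2,1/2}}\le\varepsilon^{-C}$. Interpolating with (34), we get $\|\eta\|_{C^2}\le\delta/2$ when $K$ is large.

By the maximum principle, $m_j=\min_x\log\psi_j$ satisfies $m_j'\ge m_j-\varepsilon^{-C}$. So $\psi_j$ stays bounded away from zero on finite time intervals. The solution therefore continues, with $\|\eta\|_{C^2}\le\delta$, up to $s=2T/\varepsilon^2$.

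The metric $G$ and its first derivatives are determined by two derivatives of $\psi$. By the Gauss equation, so is its curvature. They thus differ from those of $\bar G$ by at most $\varepsilon^{-C}\delta\le\varepsilon^4$. Lemma 6(ii) and (30) now give the stated estimates with $g(t)$ in place of $\hat g(t)$. Finally, $g(t)$ and $\hat g(t)$ differ by diffeomorphisms that do not depend on $\varepsilon$. ∎

## Appendix F. Proof for Theorem 10

Here $\varepsilon$ is fixed, and constants may depend on it. Represent an encoder by its logits $F:M\to\mathbb R^N$, normalized by $\sum_jF_j=0$. Write (3) as $\partial_sF=\mathcal V(F)$, and let $F(s)$ be the solution from Theorem 9. The training metric is
$$\langle e,e'\rangle_F=\int\operatorname{Cov}_x(e,e')\,d\mu_F .$$
Near $F(s)$ it is equivalent to the standard $L^2$ product, and it is Lipschitz in $F\in C^1$.

We first prove the one-sided bound
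$$\langle\mathcal V'(F)e,e\rangle_F\le C\|e\|_{L^2}^2.\tag{35}$$
Split $e=e^\perp+dF(X)$, orthogonally for $\operatorname{Cov}_x$. Diffeomorphism invariance gives $\mathcal V'(F)[dF(X)]=d(\mathcal V(F))(X)$, whose $L^2$ norm is at most $C\|e\|_{L^2}$.

By (3), $\mathcal V'(F)e^\perp$ equals $(\Delta_Ge^\perp)^\perp$ plus terms whose $L^2$ norm is at most $C\|e^\perp\|_{H^1}$. These include the variation of $q$, since $1-P$ is invertible on $L^2$ modulo constants. Integration by parts bounds the left side of (35) by
$$-c\|e^\perp\|_{H^1}^2+C\|e^\perp\|_{H^1}\|e\|_{L^2}+C\|e\|_{L^2}^2,$$
which proves (35).

Let $\hat F$ be the logits of the finite network, and let $P_\Lambda$ be the spectral projection. Equation (6) says that $\partial_s\hat F$ is the orthogonal projection of $\mathcal V(\hat F)$ onto the range of $P_\Lambda$, for the product $\langle\cdot,\cdot\rangle_{\hat F}$. Put $e=\hat F-P_\Lambda F$, so that $e(0)=0$.

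Since $F$ is smooth, $F-P_\Lambda F$ and its derivatives are $O(\Lambda^{-m})$ for every $m$. Sobolev embedding gives $\|e\|_{C^k}\le C\Lambda^{n+k}\|e\|_{L^2}$. As long as $\|e\|_{L^2}\le\Lambda^{-2n-4}$, we therefore have $\|e\|_{C^2}^2\le C\|e\|_{L^2}$. Taylor's formula then gives, in $L^2$,
$$Y:=\mathcal V(\hat F)-P_\Lambda\partial_sF=\mathcal V'(F)e+O(\|e\|_{L^2}+\Lambda^{-m}).$$

Both $Y$ and its projection $\partial_se$ have $L^2$ norm at most $C(\Lambda^2\|e\|_{L^2}+\Lambda^{-m})$, and $\langle\partial_se-Y,e\rangle_{\hat F}=0$. Since $\|\hat F-F\|_{C^1}\le C\Lambda^{-2}$, replacing $\hat F$ by $F$ in this product costs at most $C(\|e\|_{L^2}^2+\Lambda^{-2m})$. By (35),
$$\frac d{ds}\langle e,e\rangle_F\le C\langle e,e\rangle_F+C\Lambda^{-2m}.$$

Thus $\|e\|_{L^2}\le C_m\Lambda^{-m}$ for every $m$. For large $\Lambda$ this improves the assumed bound, so the solution exists on the whole interval. The Sobolev estimate gives convergence in every $C^k$. ∎
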